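# The quadratic cost of conditioning in autocorrelated time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery methods such as PCMCI⁺ remove autocorrelation from a conditional independence (CI) test by enlarging its conditioning set. The conditions are autocorrelated too, yet the partial correlation test charges one degree of freedom for each. This paper determines their worst-case cost over all stationary linear models with log-concave sub-Gaussian noise, with no bound on the number of variables, the lags or the persistence. For $d$ conditions and sample size $T$, the cost lies between $c\min(d^2,T)$ and $Cd^2\log\log(16d)$. Hence tests that condition on the parents of their target have a critical value that is valid for all such models and all $T$. Its order is $d$, up to a factor $\sqrt{\log\log d}$. With the usual critical value, the oracle tests of PCMCI⁺ for contemporaneous links are uniformly calibrated below $d\approx T^{1/4}$. Above this threshold they can reject a true null hypothesis with probability tending to one. For lagged links, uniform calibration fails already for bounded $d$.

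## 1 INTRODUCTION

CI-based causal discovery needs tests that keep their level under autocorrelation. PCMCI [Runge et al., 2019] and PCMCI⁺ [Runge, 2020] address this with the momentary conditional independence (MCI) test, which conditions on lagged adjacencies of both tested variables. Runge [2020] conjectures that blocking the paths from the infinite past is what calibrates these tests, since they then reduce to tests between noise terms. In a finite sample, however, the noise is first regressed on the conditions, and these contain its own past. How much of the noise can $d$ such conditions absorb?

Existing answers depend on the dynamics. Critical values that are uniform in the persistence are known for one nearly integrated regressor [Cavanagh et al., 1995]. Lag augmentation protects against unit roots in autoregressions of fixed dimension [Toda and Yamamoto, 1995; Montiel Olea and Plagborg-Møller, 2021]. The CI test of Shi and Shah [2026] assumes weak dependence and rates for the regression errors. Finite-sample least squares bounds avoid mixing, but contain log-determinants that depend on the system [Abbasi-Yadkori et al., 2011; Simchowitz et al., 2018; Ziemann, 2022]. For a Jordan block of size $d$ these terms are of order $d^2\log T$.

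Two works are closest to the question. Chen et al. [2026] allow arbitrary predictable regressors and show that the worst case is of order $\log T$ for one regressor and of order $T$ for two. Their positive results for $d\ge2$ require conditional densities that are bounded relative to a fixed measure. Mikusheva and Sølvsten [2024] show that short feedback combined with $d$ autocorrelated controls biases least squares by order $d/T$, which affects tests once $d$ is of order $\sqrt T$.

Here I show that stationary linear dynamics suffice for a bound that depends on $d$ only, and that the worst case is essentially $d^2$. Section 2 sets up the problem and Sect. 3 states the results. Section 4 gives the models that attain the lower bounds. All proofs are in the Supplementary Material (SM).

## 2 CI TESTS IN TIME SERIES

### 2.1 PRELIMINARIES

We consider a linear structural causal process $\mathbf X_t=(X^1_t,\dots,X^N_t)$ with an acyclic time series graph,

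$$X^j_t=\sum_{X^i_{t-\tau}\in\mathcal P(X^j_t)}c^{ij}_\tau X^i_{t-\tau}+\sigma_j\eta^j_t,\qquad \sigma_j>0. \tag{1}$$

The parents $\mathcal P(X^j_t)$ have lags $0\le\tau\le\tau_{\max}$. A variable $X^i_{t-\tau}$ is identified with the column of its values for $t=1,\dots,T$. For a set $\mathbf Z$ of variables, $P_{\mathbf Z}$ is the orthogonal projector onto the span of their columns and the constant column, and $R_{\mathbf Z}=I-P_{\mathbf Z}$.

The partial correlation (ParCorr) test of $X^i_{t-\tau}\perp\!\!\!\perp X^j_t\mid\mathbf Z$ uses the cosine $\hat\rho$ between $R_{\mathbf Z}X^i_{t-\tau}$ and $R_{\mathbf Z}X^j_t$. We set $\hat\rho=0$ if a residual vanishes and write

$$W=\sqrt T\,\hat\rho .$$

For $|\mathbf Z|=o(T)$, the usual critical value for $|W|$ tends to the standard normal one.

### 2.2 MCI TESTS

Let $\mathcal B(X^j_t)$ consist of the lagged parents of $X^j_t$ and of all its contemporaneous ancestors. With oracle tests and under Faithfulness, this is the output of the lagged phase of PCMCI⁺ [Runge, 2020, Lemma 1 as corrected in 2026]. The second phase then runs the *oracle MCI tests*, with

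$$\mathbf Z=\mathcal S\cup\big(\mathcal B(X^j_t)\setminus\{X^i_{t-\tau}\}\big)\cup\mathcal B(X^i_{t-\tau}) \tag{2}$$

for contemporaneous sets $\mathcal S$.

Call a test a *Markov test* if $\mathcal P(X^j_t)\subseteq\mathbf Z$ and every variable in $\mathbf Z\cup\{X^i_{t-\tau}\}$ is lagged or is a contemporaneous non-descendant of $X^j_t$. The null hypothesis of such a test is true.

For an absent link, label the endpoints so that $X^i_{t-\tau}$ is not a descendant of $X^j_t$. The *decisive test* of the link is (2) with $\mathcal S$ equal to the contemporaneous parents of $X^j_t$. It is a Markov test, and it is the one on which the soundness proof of PCMCI⁺ relies.

### 2.3 AUTOCORRELATED CONDITIONS

Let $\varepsilon_t=\langle v,\eta_t\rangle$ for a unit vector $v$. A set $\mathbf Z$ of variables at times $\le t$, with values $Z_t$, is *predetermined* for $\varepsilon$ if $\varepsilon_t$ is independent of $(Z_t,\eta_{t-1},\eta_{t-2},\dots)$. The part of the noise that it absorbs is

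$$Q=\|P_{\mathbf Z}\,\varepsilon\|^2 .$$

In a Markov test, $\mathbf Z\cup\{X^i_{t-\tau}\}$ is predetermined for $\eta^j$.

If $d$ conditions are independent of the whole series $\varepsilon$, then $\mathbb EQ=d+1$. This is the number of degrees of freedom that ParCorr subtracts. We study

$$\mathrm{df}(d,T)=\sup\mathbb EQ,$$

where the supremum runs over all models satisfying Assumptions 1 below, all $v$, and all predetermined sets of at most $d$ variables. Large $d$ occurs even in sparse graphs, because $\mathcal B$ accumulates along contemporaneous paths.

## 3 THE COST OF CONDITIONING

### 3.1 APPROACH

The upper bound rests on two ideas. First, the expected Gram determinants of any $d$-dimensional stationary linear process are comparable to positive mixtures of Gram determinants of $d$ sinusoids. Turán's inequality limits how fast a sum of $d$ sinusoids can grow, whatever their frequencies. Second, the Gram matrix of a stretch of the process *before* the sample can serve as the regularizer in the self-normalized martingale inequality. It adapts to the unknown scales of the conditions, and it is needed only in the proof.

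The lower bound uses a chain of persistent variables, which spans both polynomial trends and iterated sums of the noise that drives it. The sums form a filter that damps the noise slightly at most frequencies and amplifies it strongly near frequency zero. The polynomials then remove the amplified part. This is the feedback mechanism of Mikusheva and Sølvsten [2024], with the filter designed through the sensitivity integral of Bode [1945].

### 3.2 THEORETICAL RESULTS

**Assumptions 1.** Model (1) is stable and $\mathbf X$ is its stationary solution. The noise terms are independent, and identically distributed in $t$ for each $j$. They have mean zero, variance one and log-concave densities, and $\mathbb Ee^{u\eta^j_t}\le e^{\kappa^2u^2/2}$ for all real $u$.

Gaussian noise satisfies this with $\kappa=1$. Throughout, $\kappa\ge1$ is fixed, and $c,C>0$ depend on $\kappa$ only and may change between occurrences. Put $L_d=\log\log(16d)\ge1$.

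For finitely supported weights $w_t\ge0$ and frequencies $\Omega=\{\omega_1,\dots,\omega_d\}$ define

$$G(w)=\sum_t w_tZ_tZ_t^\top,\qquad \Gamma_\Omega(w)=\sum_t w_tE_tE_t^*,\qquad E_t=(e^{i\omega_1t},\dots,e^{i\omega_dt})^\top .$$

**Lemma 1 (Comparison with sinusoids).** *Let $Z_t=\sum_{k=0}^{\ell}\Psi_k\eta_{t-k}\in\mathbb R^d$, with noise as in Assumptions 1, and let any $d$ of the vectors $Z_t$ be almost surely linearly independent. Suppose that $w$ has at least $d$ positive entries and that $\det\Gamma_\Omega(w')\le K\det\Gamma_\Omega(w)$ for all $\Omega$. Then, with probability at least $1-\delta$,*

$$\log\frac{\det G(w')}{\det G(w)}\le\log K+Cd\log\frac{2d}\delta .$$

This leads to the main result.

**Theorem 1 (Upper bound).** *Under Assumptions 1, let $\mathbf Z$ be predetermined for $\varepsilon$, with $|\mathbf Z|\le d$ and $1\le d<T$. For $0<\delta<1$, each of the following holds with probability at least $1-\delta$:*

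$$Q\le Cd^2\big(L_d+\log(1/\delta)\big), \tag{3}$$

$$Q\le C\big(d^2\log(2T/d)+d\log(1/\delta)\big). \tag{4}$$

The proof uses only that $Z_t$ is a square-summable one-sided moving average of the noise. It therefore also covers long memory and unobserved variables.

**Theorem 2 (Degrees of freedom).** *For $1\le d<T$,*

$$c\min(d^2,T)\le\mathrm{df}(d,T)\le\min(Cd^2L_d,\,T).$$

*The lower bound holds already for Gaussian models with $\tau_{\max}=1$ and at most two parents per variable.*

Thus $\sqrt T$ conditions can absorb a fixed fraction of the noise, although they have no predictive value for it. We turn to false positives.

**Theorem 3 (Universal critical value).**

*(a) Under Assumptions 1, for $d\ge1$ and $0<\alpha<1$, every Markov test with at most $d$ conditions satisfies, for every $T$,*

$$\mathbb P\Big(|W|>Cd\sqrt{L_d+\log(1/\alpha)}\Big)\le\alpha .$$

*(b) For $0<\delta<1$ there are $c_\delta>0$ and $d_\delta$ with the following property. For all $d\ge d_\delta$ and $T\ge d^2$, some Gaussian model has an absent lagged link whose decisive test has at most $d$ conditions and satisfies $\mathbb P(|W|\ge c_\delta d)\ge1-\delta$.*

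By (b), for a large fixed $d$ the usual critical value has worst-case false positive rate close to one, however long the time series. Contemporaneous links behave differently. For them, $\mathcal B$ reduces both tested variables and all of $\mathcal S$ in the decisive test to serially independent innovations.

**Theorem 4 (Threshold for contemporaneous links).** *Let $T\to\infty$, and let $d$ and the model vary with $T$.*

*(a) If Assumptions 1 hold and $d^2L_d/\sqrt T\to0$, then $W$ converges in distribution to $\mathcal N(0,1)$ for any decisive tests of absent contemporaneous links with at most $d$ conditions.*

*(b) If $d^2/\sqrt T\to\infty$, there are Gaussian models with $\tau_{\max}=1$, at most three parents per variable, and an absent contemporaneous link with the following property. All its oracle MCI tests have at most $d$ conditions, and $\max_{\mathcal S}W_{\mathcal S}\to-\infty$ in probability.*

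In case (b) the second phase of PCMCI⁺ keeps the false link with probability tending to one, even though the lagged phase made no error.

Bound (4) also covers conditioning sets that are chosen from the data.

**Corollary 1 (Estimated conditioning sets).** *Under Assumptions 1, run the lagged phase of PCMCI⁺ with any tests. In the second phase, let a test with $d$ conditions declare dependence when*

$$|W|>C(d+1)\sqrt{\log\big(N(2\tau_{\max}+1)T/\alpha\big)} .$$

*Then the probability that the estimated skeleton strictly contains the true skeleton is at most $\alpha$.*

With these thresholds, outside an event of probability $\alpha$, a false positive can occur only together with a false negative.

## 4 WORST-CASE MODELS

All noise in this section is standard Gaussian, and $0<a<1$. The *chain driven by* a white noise $\varepsilon$ is the stationary process

$$U^1_t=aU^1_{t-1}+\varepsilon_{t-1},\qquad U^k_t=aU^k_{t-1}+U^{k-1}_t\quad(k\ge2).$$

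**Lemma 2 (Chains absorb their noise).** *Let $3\le m<T$ and $\gamma=\min(m^2,T)/11$. There are real numbers $b_1,\dots,b_m$ and a function $Q^*\ge0$ of $\varepsilon_1,\dots,\varepsilon_T$ with*

$$\mathbb EQ^*\ge\gamma,\qquad \mathbb P(Q^*<\delta\gamma/4)\le\delta+8/\gamma\quad(0<\delta<1),$$

*such that the following holds. Let $U$ be the chain driven by $\varepsilon$. Let $V$ be a chain with the same $a$, driven by $\varepsilon$ or by an independent white noise. If $P$ projects onto the span of $V^{m+1},\dots,V^{2m}$ and $\sum_{k\le m}b_kU^k$, then $\|P\varepsilon\|^2\ge Q^*-o_P(1)$ as $a\uparrow1$.*

In the models below, each $\xi$ stands for a separate independent noise term, and $\sigma>0$ is small.

**Contemporaneous link.** Consider

$$\begin{aligned}
X^1_t&=U^{2m}_t+\eta^1_t,\qquad X^2_t=-U^{2m}_t+\eta^2_t,\\
U^1_t&=aU^1_{t-1}+(X^1_{t-1}+X^2_{t-1})/\sqrt2+\sigma\xi,\\
U^k_t&=aU^k_{t-1}+U^{k-1}_t+\sigma\xi\qquad(2\le k\le2m).
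\end{aligned}\tag{5}$$

The variables $X^1_t$ and $X^2_t$ are not adjacent, and both sets $\mathcal B$ consist of all $2m+2$ variables at lag one. The Markov test with the single condition $U^{2m}_t$ is asymptotically calibrated, since by Theorem 1 it absorbs only $O_P(1)$ of either noise. The failure in Theorem 4(b) is caused by the additional MCI conditions.

**Lagged link.** With the $b_k$ of Lemma 2 and a small $\theta>0$, consider

$$\begin{aligned}
X^1_t&=\xi,\qquad X^2_t=V^{2m}_t+Y_{t-1}+\varepsilon_t,\qquad Y_t=X^1_t+\theta\Big(\sum_{k\le m}b_kU^k_t+\sigma\xi\Big),\\
V^1_t&=aV^1_{t-1}+\xi,\qquad V^k_t=aV^k_{t-1}+V^{k-1}_t+\sigma\xi\quad(2\le k\le2m),\\
U^1_t&=aU^1_{t-1}+X^2_t-V^{2m}_t-Y_{t-1}+\sigma\xi,\\
U^k_t&=aU^k_{t-1}+U^{k-1}_t+\sigma\xi\quad(2\le k\le m).
\end{aligned}\tag{6}$$

The link $X^1_{t-1}\to X^2_t$ is absent and its source is white noise. Conditioning on the child $Y_{t-1}$ nevertheless brings the persistent chain $U$ into the residual of the source.

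Both models are stable, because after substitution the chain $U$ is driven by noise alone. These exact cancellations only simplify the proofs. The test statistics are almost surely continuous in the coefficients, so the failures persist for nearby coefficients on the same graph.

## 5 CONCLUSIONS

In stationary linear models, autocorrelation can square the number of degrees of freedom that a conditioning set costs, and it can do little more than that. For such models this also settles the uniform version of the calibration conjecture of Runge [2020]. Blocking the past always keeps the null distribution tight. It yields the nominal level for contemporaneous links up to about $T^{1/4}$ conditions, and it does not yield it for lagged links.

The results have limits. The upper and lower bounds differ by the factor $L_d$, which I have not been able to remove. The constants are not evaluated, so Theorem 3 gives the order of the critical value and not a number for practical use. The lower bounds take $a$ very close to one and do not describe typical data. Nonlinear models are not covered.

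## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

H. W. Bode (1945). *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

A. Carbery, J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

C. Cavanagh, G. Elliott, J. Stock (1995). Inference in models with nearly integrated regressors. *Econometric Theory* 11.

F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

V. de la Peña, M. Klass, T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.

I. Glazer, D. Mikulincer (2022). Anti-concentration of polynomials: dimension-free covariance bounds and decay of Fourier coefficients. *J. Funct. Anal.* 283.

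A. Mikusheva, M. Sølvsten (2024). Linear regression with weak exogeneity. arXiv:2308.08958.

J. L. Montiel Olea, M. Plagborg-Møller (2021). Local projection inference is simpler and more robust than you think. *Econometrica* 89.

J. Runge (2020). Discovering contemporaneous and lagged causal relations in autocorrelated nonlinear time series datasets. arXiv:2003.03685, corrected version of October 2026.

J. Runge, P. Nowack, M. Kretschmer, S. Flaxman, D. Sejdinovic (2019). Detecting and quantifying causal associations in large nonlinear time series datasets. *Sci. Adv.* 5.

J. Shi, R. D. Shah (2026). Conditional independence testing in time series. arXiv:2609.20772.

M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht (2018). Learning without mixing. *COLT*.

H. Toda, T. Yamamoto (1995). Statistical inference in vector autoregressions with possibly integrated processes. *J. Econometrics* 66.

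P. Turán (1984). *On a New Method of Analysis and Its Applications*. Wiley.

I. Ziemann (2022). A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508.

# Supplementary Material

## S1 Cited results and a limit principle

**Turán's first main theorem** [Turán, 1984]. If $g(k)=\sum_{j\le d}\beta_jz_j^k$ with all $|z_j|=1$, then for every integer $r\ge0$,

$$|g(0)|\le\big(2e(r+d)/d\big)^d\max_{r<k\le r+d}|g(k)| .$$

**Anti-concentration** [Carbery and Wright, 2001, Theorem 8]. If $f\ge0$ is a polynomial of degree at most $2d$ in a log-concave random vector and $\mathbb Ef>0$, then $\mathbb P(f\le u^{2d}\,\mathbb Ef)\le Cdu$ for all $u>0$.

**Self-normalized inequality** [Abbasi-Yadkori et al., 2011, Theorem 1, building on de la Peña et al., 2004]. Let $Z_t$ be predictable, and let $\varepsilon_t$ be adapted and conditionally $\kappa$-sub-Gaussian. Put $M=\sum Z_t\varepsilon_t$ and $G=\sum Z_tZ_t^\top$, summed over an interval. Let $G_0\succ0$ be measurable at the start of that interval. Then, with probability at least $1-\delta$,

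$$M^\top(G_0+G)^{-1}M\le\kappa^2\Big(\log\frac{\det(G_0+G)}{\det G_0}+2\log\frac1\delta\Big). \tag{S1}$$

**Lower semicontinuity.** The squared norm of the projection of $\varepsilon$ onto the columns of a matrix $Z$ equals $\sup_x\big(2\langle Zx,\varepsilon\rangle-\|Zx\|^2\big)$. It is therefore lower semicontinuous in $(Z,\varepsilon)$. Upper tail bounds thus pass to limits in distribution. Lower bounds for a limit hold, with arbitrarily small loss, sufficiently close to that limit.

## S2 Proofs

### S2.1 Proof of Lemma 1

Only the noise terms in a finite time interval are involved. Collect them in a vector $\eta$. For a set $R$ of $d$ times, let $p_R(\eta)=\det(Z_t)_{t\in R}$. This is a homogeneous polynomial of degree $d$. In multi-index notation write $p_R(x)=\sum_{|I|=d}a_Ix^I$ and put $\nu_R=\sum_Ia_I^2\,I!$.

*Step 1: $(6d)^{-3d}\nu_R\le\mathbb Ep_R(\eta)^2\le(Cd)^{2d}\nu_R$.*

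Cauchy–Schwarz and the multinomial theorem give $p_R(x)^2\le\nu_R\|x\|^{2d}/d!$. The polynomial depends on at most $d^2$ linear forms, so $p_R(\eta)=p_R(\Pi_R\eta)$ for an orthogonal projector $\Pi_R$ of rank at most $d^2$. Unit linear forms in $\eta$ are $\kappa$-sub-Gaussian, so Minkowski's inequality gives $\mathbb E\|\Pi_R\eta\|^{2d}\le(Cd^3)^d$. This proves the upper bound.

For the lower bound, expand $p_R$ in products of the monic orthogonal polynomials $\pi_k$ of the coordinates, as in Glazer and Mikulincer [2022]. The top-degree coefficients are the $a_I$, so

$$\mathbb Ep_R^2\ge\sum_Ia_I^2\prod_l\mathbb E\,\pi_{I_l}(\eta_l)^2 .$$

A log-concave density of variance one is at most one. For $k\ge1$, the variable $\eta_l$ is therefore at distance at least $1/(4k)$ from all roots of $\pi_k$ with probability at least $1/2$. Hence $\mathbb E\pi_k^2\ge\frac12(4k)^{-2k}\ge(6k)^{-2k}$. Together with $I!\le d^d$ this gives the lower bound.

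*Step 2: a positive mixture.*

Replace $\eta$ by a vector $\zeta$ of independent standard complex Gaussians. Its monomials are orthogonal with $\mathbb E|\zeta^I|^2=I!$, so $\nu_R=\mathbb E|p_R(\zeta)|^2$.

The discrete Fourier coefficients of $\zeta$ over the time interval are again independent. The process driven by $\zeta$ therefore equals $\sum_\omega e^{i\omega t}Y_\omega$, a finite sum with independent centred vectors $Y_\omega\in\mathbb C^d$. By Cauchy–Binet,

$$p_R(\zeta)=\sum_{|\Omega|=d}\det(e^{i\omega t})_{t\in R,\,\omega\in\Omega}\;\det(Y_\omega)_{\omega\in\Omega}.$$

If $\omega\in\Omega\setminus\Omega'$, the term for $\Omega$ is linear in $Y_\omega$ and the term for $\Omega'$ does not involve it. So the terms are orthogonal, as in the Godsil–Gutman estimator of the permanent. Put $\mu_\Omega=\mathbb E|\det(Y_\omega)_{\omega\in\Omega}|^2$ and $w_R=\prod_{t\in R}w_t$. A second use of Cauchy–Binet gives

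$$\sum_Rw_R\,\nu_R=\sum_\Omega\mu_\Omega\det\Gamma_\Omega(w),$$

and the same identity holds for $w'$ with the same $\mu_\Omega\ge0$.

*Step 3: conclusion.*

Since $\det G(w)=\sum_Rw_R\,p_R(\eta)^2$, Steps 1 and 2 give $\mathbb E\det G(w')\le K(Cd)^{5d}\,\mathbb E\det G(w)$. By Markov's inequality and anti-concentration, each of

$$\det G(w')\le\tfrac2\delta\,\mathbb E\det G(w'),\qquad \det G(w)\ge\big(\tfrac{\delta}{Cd}\big)^{2d}\,\mathbb E\det G(w)$$

fails with probability at most $\delta/2$. The lemma follows. ∎

### S2.2 Proof of Theorem 1

*Reduction.* Write $Z_t=\sum_{k\ge0}\Psi_k\eta_{t-k}$. Being predetermined means that $\varepsilon_t$ is independent of $\Psi_0\eta_t$. The following three changes preserve this property:

- Truncate the series at $k=\ell$.
- Replace the constant column by $\ell^{-1/2}\sum_{0\le k<\ell}\xi_{t-k}$, for a new Gaussian white noise $\xi$.
- Add independent Gaussian white noise of variance $1/\ell$ to every column.

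As $\ell\to\infty$, the columns converge in distribution, jointly with $\varepsilon$, to the original columns and a nonzero multiple of the constant. By lower semicontinuity we may therefore assume that $Z$ is as in Lemma 1 and that there is no constant column. We pad $Z$ with independent white noise columns if necessary and rename its dimension $d+1$ as $d\le T$.

Write $G_{(r,s]}$ and $\Gamma_{(r,s]}$ for the Gram matrices with weight one on $r<t\le s$. Put $G=G_{(0,T]}$ and $M=\sum_{t=1}^TZ_t\varepsilon_t$, so that $Q=M^\top G^{-1}M$. We apply (S1) with the filtration $\mathcal F_t=\sigma(Z_{t+1},\eta_t,\eta_{t-1},\dots)$. It suffices to obtain failure probability $3\delta$.

*Step 1: sinusoids.* For $n\ge d$ and all $\Omega$,

$$\Gamma_{(-n,0]}\preceq\Lambda\,\Gamma_{(0,n]},\qquad \Lambda=2d(6e)^{2d}. \tag{S2}$$

To see this, let $g$ be a linear combination of $d$ complex sinusoids and let $q=\lfloor n/d\rfloor\ge n/(2d)$. For $-n<s\le0$, let $r\le2d$ be the largest integer with $s+rq\le0$. Turán's theorem for $k\mapsto g(s+kq)$ bounds $|g(s)|$ by $(6e)^d$ times the maximum of $|g(t)|$ over $0<t\le n$ with $t\equiv s \pmod q$. Each residue class contains at most $2d$ values of $s$. Summing the squares gives (S2).

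The same holds after shifting or reversing time. Hence $\Gamma_{(0,2n]}\preceq(1+\Lambda)\Gamma_{(0,n]}$. Iterate this and apply Lemma 1. For $n'\ge n\ge d$, with probability at least $1-\delta$,

$$\log\frac{\det G_{(0,n']}}{\det G_{(0,n]}}\le Cd^2\log\frac{2n'}n+Cd\log\frac1\delta . \tag{S3}$$

Also, (S2) gives $\det(\Gamma_{(0,n]}+\Lambda^{-1}\Gamma_{(-n,0]})\le2^d\det\Gamma_{(0,n]}$. Lemma 1 and integration of its tail bound yield

$$\mathbb E\log\frac{\det(G_{(0,n]}+\Lambda^{-1}G_{(-n,0]})}{\det G_{(0,n]}}\le C_1d\log(2d). \tag{S4}$$

*Step 2: proof of (4).* Split $M=M'+M''$ into the sums over $t\le d$ and $t>d$. Since $G\succeq G_{(0,d]}$,

$$M'^\top G^{-1}M'\le\sum_{t\le d}\varepsilon_t^2\le C(d+\log(1/\delta))$$

with probability at least $1-\delta$. Bound $M''^\top G^{-1}M''$ by (S1) with $G_0=G_{(0,d]}$, and then by (S3) with $n=d$ and $n'=T$. This proves (4).

*Step 3: a regularizer from the past.* Let $k=\lceil\log(16d)/\delta\rceil$, so that $\log(2k)\le C(L_d+\log(1/\delta))$. If $T<2kd$, then (4) implies (3). Otherwise put $h=\lfloor T/(2k)\rfloor\ge d$ and $n=kh$. Define

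$$A_i=G_{(0,n]}+\Lambda^{-1}G_{(-ih,0]},\qquad H_i=G_{(-(i+1)h,\,-ih]} .$$

For $0\le i<k$ we have $A_{i+1}=A_i+\Lambda^{-1}H_i$. We also have $A_i\preceq G_{(-ih,\,T-ih]}$, because $n+ih\le T$. Therefore

$$\log\frac{\det A_{i+1}}{\det A_i}\ge\log\det\big(I+\Lambda^{-1}G_{(-ih,\,T-ih]}^{-1}H_i\big).$$

By stationarity, the right side has the law of $\Theta=\log\det(I+\Lambda^{-1}G^{-1}H_0)\ge0$. Summing over $i$ and using (S4) gives $k\,\mathbb E\Theta\le C_1d\log(2d)$. Thus $\Theta\le C_1d$ with probability at least $1-\delta$. On this event

$$G_0:=\Lambda^{-1}e^{-C_1d}H_0\preceq G .$$

*Step 4: proof of (3).* The matrix $G_0$ is positive definite and $\mathcal F_0$-measurable, so (S1) applies. If $G_0\preceq G$, then $Q\le2M^\top(G_0+G)^{-1}M$. Moreover,

$$\log\frac{\det(G_0+G)}{\det G_0}\le Cd^2+\log\frac{\det G_{(-h,T]}}{\det G_{(-h,0]}} .$$

Since $(T+h)/h\le4k+1$, (S3) and stationarity bound the right side by $Cd^2\log(2k)+Cd\log(1/\delta)$ with probability at least $1-\delta$. This proves (3). ∎

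### S2.3 Proof of Lemma 2

Let $D$ be the $T\times T$ delay matrix, with $D_{t,t-1}=1$ and all other entries zero. Let $\Pi$ project $\mathbb R^T$ onto the orthogonal complement of the polynomials in $t$ of degree less than $m$.

*Step 1: a filter.* Put $s=|1-e^{i\omega}|$ and $s_0=m/(3T)$. On $[-\pi,\pi]$ we have $2|\omega|/\pi\le s\le|\omega|$. By the Fejér–Riesz theorem there are $\lambda>0$ and a real polynomial $q$ of degree $m$, without zeros in the closed unit disc, such that

$$q(0)=1,\qquad |q(e^{i\omega})|^2=\lambda\,(s^{2m}+s_0^{2m}).$$

By Jensen's formula, $\log|q|$ and $\log s$ both have mean zero. Hence

$$-\log\lambda=\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+(s_0/s)^{2m}\big)\,d\omega\ge\frac{2m}\pi\int_0^{s_0}\log\frac{s_0}\omega\,d\omega=\frac{2ms_0}\pi .$$

Let $f(z)=q(z)/(1-z)^m$ and $F=f(D)$. Since $q(0)=1$, partial fractions give real numbers $b_k$ with

$$I-F=\sum_{k=1}^mb_k(I-D)^{-k}D .$$

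*Step 2: $\|\Pi F\|_F^2\le T-\gamma$.* For $u$ in the range of $\Pi$, the polynomial $u(z)=\sum_tu_tz^{T-t}$ is divisible by $(1-z)^m$. So $f(z)u(z)$ is a polynomial, and the entries of $u^\top F$ are its first $T$ coefficients. Apply Parseval's identity and sum over an orthonormal basis of the range. With $e_\omega=(e^{i\omega t})_{t=1}^T$ this gives

$$\|\Pi F\|_F^2\le\frac1{2\pi}\int_{-\pi}^{\pi}|f(e^{i\omega})|^2\,\|\Pi e_\omega\|^2\,d\omega .$$

Taylor expansion of $e_\omega$ at the midpoint of the sample, with $m!\ge(m/e)^m$, gives

$$\|\Pi e_\omega\|^2\le T\min\Big(1,\frac{(|\omega|T/2)^m}{m!}\Big)^2\le T\min(1,s/s_0)^{2m}.$$

The integrand is therefore at most $\lambda T\big(1+\min(1,s_0/s)^2\big)$. The mean of $\min(1,s_0/s)^2$ is at most $s_0$. For $m\ge3$ we obtain

$$\|\Pi F\|_F^2\le Te^{-(2m/\pi-1)s_0}\le Te^{-m^2/(10T)}\le T-\gamma .$$

*Step 3: the variable $Q^*$.* Let $A=I-\Pi F$, $y=A\varepsilon$ and $Q^*=\langle y,\varepsilon\rangle^2/\|y\|^2$. Put $\mu=\|A\|_F^2$ and $\nu=\operatorname{tr}A$. Step 2 says that $2\nu-\mu\ge\gamma$. In particular $y\ne0$ almost surely, and $\nu\ge\sqrt{\mu\gamma}$.

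Since $Q^*\ge2\langle y,\varepsilon\rangle-\|y\|^2$, we get $\mathbb EQ^*\ge\gamma$. The Gaussian quadratic form $\langle y,\varepsilon\rangle$ has mean $\nu$ and variance at most $2\mu$. It is thus below $\nu/2$ with probability at most $8/\gamma$. Also $\mathbb P(\|y\|^2>\mu/\delta)\le\delta$. Outside these two events, $Q^*\ge\delta\nu^2/(4\mu)\ge\delta\gamma/4$.

*Step 4: the span of the chains.* Fix $T$ and $m$, and let $\beta=1-a\to0$. Solving the recursion from $t=1$ gives, as columns,

$$U^k=\sum_{j=0}^{k-1}U^{k-j}_1\phi_j+(I-aD)^{-k}D\varepsilon,\qquad \phi_j(t)=a^{t-1}\binom{t+j-2}{j}. \tag{S5}$$

The same formula holds for $V$ with its driving noise. The vectors $\phi_0,\dots,\phi_{m-1}$ converge to a basis of the polynomials of degree less than $m$.

The moving average coefficients of $V^k$ are $\binom{r+k-1}{k-1}a^r$ for $r\ge0$. By Riemann sums, the Gaussian variables $g_k=\beta^{k-1/2}V^k_1$ satisfy

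$$\operatorname{Cov}(g_k,g_l)\to\int_0^\infty\frac{x^{k+l-2}e^{-2x}}{(k-1)!\,(l-1)!}\,dx .$$

The limit is a nonsingular Gram matrix. Likewise $U^k_1=O_P(\beta^{1/2-k})$.

For $m<k\le2m$, (S5) gives

$$\beta^{k-1/2}V^k=\sum_{j=0}^{m-1}g_{k-j}\,\beta^j\phi_j+O_P(\beta^m).$$

The determinant of the $m\times m$ matrix $(g_{k-j})$ is a nonzero polynomial in $g$, as is seen by taking $g_{m+1}=1$ and all other entries zero. So the inverse matrix is $O_P(1)$. It follows that the span of $V^{m+1},\dots,V^{2m}$ contains vectors $\tilde\phi_j=\phi_j+O_P(\beta^{m-j})$ for $0\le j<m$. For $k\le m$, (S5) now gives

$$U^k-\sum_{j<k}U_1^{k-j}\tilde\phi_j=(I-aD)^{-k}D\varepsilon+O_P(\beta^{m-k+1/2})=(I-D)^{-k}D\varepsilon+o_P(1).$$

Finally, $y=(I-F)\varepsilon+(I-\Pi)F\varepsilon$, and the second summand is a polynomial of degree less than $m$. Hence the range of $P$ contains a vector $y+o_P(1)$. Projecting $\varepsilon$ onto this vector proves the lemma. ∎

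### S2.4 Proof of Theorem 2

The upper bound follows by integrating (3) and from $Q\le\|\varepsilon\|^2$.

For $d<6$, the constant column alone gives $\mathbb EQ\ge1$. For $d\ge6$ put $m=\lfloor d/2\rfloor$. Take the model consisting of $X^1_t=\varepsilon_t$ and the chain $U^1,\dots,U^{2m}$ driven by it, with a term $\sigma\xi$ added to each chain equation. The set $\mathbf Z=\{U^1_t,\dots,U^{2m}_t\}$ is predetermined for $\varepsilon$. Apply Lemma 2 with $V=U$, Fatou's lemma and lower semicontinuity. Choosing first $a$ close to one and then $\sigma$ small gives $\mathbb EQ\ge\gamma/2$. ∎

### S2.5 Proof of Theorem 3

In a Markov test let $\varepsilon=\eta^j$. Let $Q_0$ and $Q$ be the amounts absorbed by $\mathbf Z$ and by $\mathbf Z\cup\{X^i_{t-\tau}\}$. Since $R_{\mathbf Z}X^j_t=\sigma_jR_{\mathbf Z}\varepsilon$, we have $\hat\rho^2=(Q-Q_0)/(\|\varepsilon\|^2-Q_0)$ whenever the denominator is positive. Therefore

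$$\frac{Q-Q_0}{\|\varepsilon\|^2}\le\hat\rho^2\le\frac Q{\|\varepsilon\|^2}. \tag{S6}$$

(a) If the critical value is at least $\sqrt T$, there is nothing to prove. Otherwise, for $C$ large, $T>d+1$ and $T$ exceeds a large multiple of $\log(2/\alpha)$. Bernstein's inequality then gives $\|\varepsilon\|^2\ge T/2$ with probability at least $1-\alpha/2$. Combine this with (S6) and with (3) for $\delta=\alpha/2$.

(b) Use model (6) with $m=\lfloor d/2\rfloor-1$, so that $\gamma=m^2/11$. The decisive test of $X^1_{t-1}\to X^2_t$ has the $2m+2\le d$ conditions

$$\mathbf Z=\{V^{2m}_t,\ Y_{t-1},\ V^1_{t-1},\dots,V^{2m}_{t-1}\}.$$

The span of $\mathbf Z\cup\{X^1_{t-1}\}$ does not depend on $\theta$, and it contains $\sum_kb_kU^k_{t-1}+\sigma\xi$. For $\sigma=0$, the processes $U_{t-1}$ and $V_{t-1}$ are chains driven by $\varepsilon$ and by an independent noise. By Lemma 2 with $\delta/4$, we can choose $a$ and then $\sigma$ such that $Q\ge\delta\gamma/20$ with probability at least $1-\delta/3-8/\gamma$.

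Now let $\theta\to0$. Then $Y\to X^1$, so the columns of $\mathbf Z$ and the constant converge to a matrix of full rank that is independent of $\varepsilon$. Hence $Q_0$ converges in distribution to $\chi^2_{2m+3}$. For $d$ large and $\theta$ small, $\mathbb P(Q_0>\delta\gamma/40)\le\delta/3$. Also $\mathbb P(\|\varepsilon\|^2>2T)\le2/T$. For large $d$, (S6) therefore gives $W^2\ge\delta\gamma/80$ with probability at least $1-\delta$. ∎

### S2.6 Proof of Theorem 4

(a) Put $\mathcal B=\mathcal B(X^i_t)\cup\mathcal B(X^j_t)$ and $K=d^2L_d=o(\sqrt T)$. Solving the contemporaneous equations writes each $X^k_t$ as a linear combination of $\mathcal B(X^k_t)$ plus an innovation $e^k_t$. The innovations are linearly independent linear forms in $\eta_t$. For $X^k_t\in\mathcal S\cup\{X^i_t\}$ we have $\mathcal B(X^k_t)\subseteq\mathcal B$, and $e^k_t$ does not involve $\eta^j_t$.

Orthonormalize these forms, taking $e^i_t$ last. Let $H$ be the $T\times|\mathcal S|$ matrix of values of the first forms, and let $u$ be the column of values of the last. Then $\hat\rho$ is the cosine between $R_{\mathbf Z}u$ and $R_{\mathbf Z}\eta^j$. The range of $P_{\mathbf Z}$ is the orthogonal sum of the range of $P_{\mathcal B}$ and the column space of $R_{\mathcal B}H$.

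The set $\mathcal B$ is lagged, so it is predetermined for $u$ and for every column of $H$. The set $\mathbf Z$ is predetermined for $\eta^j$. Theorem 2 gives

$$\|P_{\mathcal B}u\|^2=O_P(K),\qquad\|P_{\mathcal B}H\|_F^2=O_P(dK),\qquad\|P_{\mathbf Z}\eta^j\|^2=O_P(K).$$

The rows of $(H,u)$ are independent and isotropic, and their entries have bounded fourth moments. So $\|H^\top H-TI\|_F=O_P(d\sqrt T)$ and $\|H^\top u\|^2=O_P(dT)$. It follows that $H^\top R_{\mathcal B}H\succeq TI/2$ with probability tending to one. On that event

$$\|P_{\mathbf Z}u\|^2\le\|P_{\mathcal B}u\|^2+\frac2T\big(\|H^\top u\|+\|P_{\mathcal B}H\|_F\|P_{\mathcal B}u\|\big)^2=O_P(K).$$

Thus $\langle R_{\mathbf Z}u,R_{\mathbf Z}\eta^j\rangle=\langle u,\eta^j\rangle+O_P(K)$, and both residuals have squared norm $T(1+o_P(1))$. The products $u_t\eta^j_t$ are independent, with mean zero, variance one and bounded third absolute moments. The Berry–Esseen theorem completes the proof.

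(b) Use model (5), with $m$ chosen so that $4m+2\le d$, $m^2\le T$ and $m^2/\sqrt T\to\infty$. An oracle MCI test of $X^1_t$ and $X^2_t$ conditions on all variables at lag one and on some $\mathcal S\subseteq\{U^1_t,\dots,U^{2m}_t\}$. Write $P_{\mathcal S}$ and $R_{\mathcal S}$ for its projectors, and put

$$\varepsilon=\frac{\eta^1+\eta^2}{\sqrt2}=\frac{X^1+X^2}{\sqrt2},\qquad \varepsilon'=\frac{\eta^1-\eta^2}{\sqrt2},\qquad \Delta=\frac{X^1-X^2}{\sqrt2}=\varepsilon'+\sqrt2\,U^{2m}.$$

Each $U^k_t$ is a linear combination of the variables at lag one, plus $\sigma$ times a sum of $k$ noise terms. As $\sigma\to0$, these linear combinations converge to the chain driven by $\varepsilon$. Apply Lemma 2 with $V=U$ and with $\delta\to0$ slowly. For each $T$ we can choose $a$ and then $\sigma$ so that

$$\|P_\emptyset\varepsilon\|^2/\sqrt T\to\infty\ \text{ in probability},\qquad \max_{\mathcal S}\|R_{\mathcal S}(\Delta-\varepsilon')\|=O_P(T^{-1/2}).$$

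Next we show that little of $\varepsilon'$ is absorbed. Let $P'$ project onto the span of the constant, all $U^k_t$, all $U^k_{t-1}$, and $\varepsilon_{t-1}$. This projector has rank at most $4m+2$ and is independent of the series $\varepsilon'$. The range of every $P_{\mathcal S}$ lies in the span of the range of $P'$ and the lagged column $\varepsilon'_-=(\varepsilon'_{t-1})_t$.

Both $\|P'\varepsilon'\|^2$ and $\|P'\varepsilon'_-\|^2$ are $O_P(m)$, and $\langle\varepsilon',\varepsilon'_-\rangle=O_P(\sqrt T)$. Hence

$$\max_{\mathcal S}\|P_{\mathcal S}\varepsilon'\|^2\le\|P'\varepsilon'\|^2+\frac{\langle\varepsilon',(I-P')\varepsilon'_-\rangle^2}{\|(I-P')\varepsilon'_-\|^2}=O_P(m).$$

Both $\|\varepsilon\|^2$ and $\|\varepsilon'\|^2$ equal $T+O_P(\sqrt T)$. Uniformly in $\mathcal S$ we therefore have

$$2\langle R_{\mathcal S}X^1,R_{\mathcal S}X^2\rangle=\|R_{\mathcal S}\varepsilon\|^2-\|R_{\mathcal S}\Delta\|^2\le-\|P_\emptyset\varepsilon\|^2+O_P(\sqrt T),$$

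$$2\|R_{\mathcal S}X^1\|\,\|R_{\mathcal S}X^2\|\le\|R_{\mathcal S}\varepsilon\|^2+\|R_{\mathcal S}\Delta\|^2\le(2+o_P(1))\,T .$$

Dividing shows that $\max_{\mathcal S}W_{\mathcal S}\to-\infty$ in probability. ∎

### S2.7 Proof of Corollary 1

All tests use variables from a set of size $N_*=N(2\tau_{\max}+1)$. So there are at most $N_*^{d+2}$ possible Markov tests with $d$ conditions. Repeat the proof of Theorem 3(a) for each of them, with (4) in place of (3) and at level $\alpha(2N_*)^{-d-2}$. The resulting critical value is at most the stated threshold. By a union bound over the tests and over $d\ge0$, with probability at least $1-\alpha$ no Markov test declares dependence.

On this event, suppose that the estimated skeleton contains the true one. Then the estimated lagged sets contain all lagged parents, and no contemporaneous parent was ever removed. Suppose also that an absent link survives, and label it as in Sect. 2.2. The second phase must have tested it with $\mathcal S$ equal to the contemporaneous parents of $X^j_t$. That test is a Markov test and would have removed the link, a contradiction. ∎
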